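# An extremal types theorem for inter-exceedance times under strong mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The times between extreme events are often modelled by mixing a point mass at zero with an exponential or a Mittag-Leffler distribution. These mixtures arise as high-threshold limits when the waiting times between events are i.i.d., are independent of the magnitudes, and have a finite mean or a regularly varying tail. We ask which limits are possible without these assumptions. We consider stationary, strongly mixing sequences of magnitudes and waiting times, with continuously distributed magnitudes and uniformly integrable exceedance counts. Every non-zero limit law of the inter-exceedance time is then either the exponential mixture or has a tail of order at least $t^{-\gamma}$ for some $\gamma<1$. If long waiting times form clusters of bounded mean size, the tail in the second case is asymptotic to $ct^{-\beta}$, and the time scale grows like $p^{-1/\beta+o(1)}$ in the exceedance probability $p$. If the waiting times are i.i.d., or if successive inter-exceedance times converge jointly, the event times must be attracted to a stable law. For i.i.d. waiting times that are not anticipated by the magnitudes, we list all limit laws.

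## 1 Introduction

The damage caused by storms, floods or heat depends on how closely such events follow each other. In the peaks-over-threshold approach this is described by the *inter-exceedance time* (IET), the time from one exceedance of a high threshold to the next. The thresholds that matter most are rarely crossed, so a model fitted at a moderate threshold has to be carried over to higher ones. This is the reason for preferring distributions that occur as limits.

Two such limits are in use for clustered extremes. Serially dependent magnitudes lead to a compound Poisson process (CPP), whose IET law mixes a point mass at zero with an exponential distribution (Hsing et al. 1988; Ferro and Segers 2003). Waiting times with infinite mean lead to Mittag-Leffler IETs (Hees et al. 2021), a model applied to cyclones by Blender et al. (2015). Mathieu et al. (2023) combine both mechanisms into the fractional compound Poisson process (FCPP). They regard its asymptotic origin as an advantage over Hawkes and log-Gaussian Cox models.

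Other distributions also fit well. Bunde et al. (2005) report stretched exponentials for climate records, and Mendel et al. (2026) find that a zero-inflated discrete Weibull law describes heat days better than the FCPP. Could these be limits too, under some other mechanism? Corral (2009) raised the question of which scaling functions are preferred. From renewal processes and one coupled model he inferred that short-range dependence should produce only exponential or Mittag-Leffler limits; see also Molchan (2005).

A complete answer is known for independent thinning of a renewal process, where only these two limits occur (Kovalenko 1965). For coupled magnitudes and waiting times, further limits have been found by Anderson (1987), Basrak and Špoljarić (2015) and Hees and Scheffler (2018). Bansard-Tresse (2024, 2025) obtains related limits for dynamical systems with infinite invariant measure and classifies them for cylinder sets in Markov shifts. These results take regular variation as a hypothesis. At the other extreme, every law with mean at most one occurs for some sequence of rare sets in any aperiodic ergodic system (Lacroix 2002).

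Our aim is a converse theory, in the spirit of the converse of Darling and Kac (1957) for occupation times. We assume strong mixing and uniformly integrable exceedance counts, and we suppose that the IET has some limit under some normalisation. The waiting times may have any distribution, may be serially dependent, and may be coupled to the magnitudes. We show that the limit is either the CPP law or has a power lower bound on its tail with exponent below one. Further conditions on the dependence, none of which restricts the tail of the waiting times, then give an exact power tail, regular variation, and finally the full model class.

Section 2 states these results. Section 3 gives an estimator of the tail parameter that remains consistent under coupling. Section 4 treats competing models and the role of the assumptions, and Section 5 concludes. All proofs are in the Supplementary Material.

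## 2 Limit laws for inter-exceedance times

Let $(X_n,W_n)_{n\in\mathbb Z}$ be strictly stationary. Here $X_n$ is the magnitude of the $n$-th event and $W_n\in[0,\infty)$ is the waiting time preceding it. Put $S_n=W_1+\dots+W_n$ and $p(u)=\mathbb P(X_0>u)$, and let $x_R$ be the right endpoint of the law of $X_0$. The IET is
$$T(u)=S_{\tau(u)}\quad\text{given }X_0>u,\qquad \tau(u)=\min\{n\ge1:X_n>u\}.$$
The successive IETs under the same conditioning are $T_1(u)=T(u),T_2(u),\dots$

### Background and assumptions

For $\theta\in(0,1]$, the CPP law is $\mathbb P_\theta=(1-\theta)\varepsilon_0+\theta\,\mathrm{Exp}(\theta)$, where $\varepsilon_0$ is the point mass at zero. The FCPP law with tail parameter $\beta\in(0,1)$ has Laplace transform $1-\theta+\theta^2/(\theta+s^\beta)$. In both models $\theta$ is the extremal index of the magnitudes, that is, $\mathbb P(\max_{1\le i\le t/p(u)}X_i\le u)\to e^{-\theta t}$.

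Our notion of short-range dependence is the following.

**Condition 1.** The law of $X_0$ is continuous, and:

(a) the sequence $(X_n,W_n)$ is strongly mixing, that is, $\alpha(l)=\sup|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|\to0$, where $E$ depends on indices $\le0$ and $F$ on indices $\ge l$;

(b) the counts $N(u)=\#\{1\le i\le 1/p(u):X_i>u\}$, $u<x_R$, are uniformly integrable.

No mixing rate is required. Part (b) prevents a positive share of the exceedances from falling into ever larger clusters. It holds if $\sum_{1\le j\le1/p(u)}\mathbb P(X_j>u\mid X_0>u)$ is bounded. Thus Condition 1 covers all $m$-dependent sequences with continuous magnitudes, and the max-autoregressive scenarios of Mathieu et al. (2023). For the magnitudes alone it asks for more mixing than their condition $D(u_n)$, but it does not assume that an extremal index exists.

**Definition 2.** A finite random variable $T$ with $\mathbb P(T>0)>0$ is an *IET limit with scale $b$* if $b$ is a positive function and
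$$\frac{T(u)}{b(1/p(u))}\overset{d}{\longrightarrow}T\qquad\text{as }u\uparrow x_R .$$

### Two types of limits

**Theorem 3.** *Assume Condition 1, and let $T$ be an IET limit with scale $b$. Exactly one of the following holds.*

*(I) Up to a scale factor, $T$ has law $\mathbb P_\theta$ for some $\theta\in(0,1]$, and $\log b(x)/\log x\to1$.*

*(II) There is $\gamma\in(0,1)$ such that*
$$\liminf_{t\to\infty}t^\gamma\,\mathbb P(T>t)>0\qquad\text{and}\qquad\liminf_{x\to\infty}x^{-1/\gamma}b(x)>0 .$$

In particular, the CPP laws are the only limits with finite mean. This is a hypothesis on the observable limit alone, and $\mathbb EW_1$ may be infinite.

To determine the tail in case (II), we bound the mean size of clusters of long waiting times.

**Condition 4.** There is $\vartheta>0$ such that for all $n\ge1$ and $t>0$,
$$\mathbb P\big(\max_{1\le i\le n}W_i>t\big)\ge\vartheta\min\{1,\,n\mathbb P(W_1>t)\}.$$

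This holds for i.i.d. or $m$-dependent waiting times with any distribution.

**Theorem 5.** *Assume Conditions 1 and 4, and let $T$ be an IET limit with scale $b$. Then*
$$\beta:=\sup\{\gamma\in[0,1]:\mathbb EW_1^\gamma<\infty\}$$
*is positive, and $\log b(x)/\log x\to1/\beta$. If $\beta=1$, case (I) holds. If $\beta<1$, there is $c\in(0,\infty)$ with*
$$\mathbb P(T>t)\sim c\,t^{-\beta}\qquad\text{as }t\to\infty .$$

In the FCPP, one parameter governs both the tail of the IETs and their growth with the threshold. Theorem 5 shows that every model satisfying the two conditions has this property. The next result shows that regular variation, which is assumed in earlier work, is necessary.

**Theorem 6.** *Assume Condition 1, and let $T$ be an IET limit with scale $b$. Suppose that*

*(a) $(T_1(u),\dots,T_m(u))/b(1/p(u))$ converges in distribution for every $m$, or*

*(b) the waiting times are i.i.d.*

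*Then there is $\beta\in(0,1]$ such that, after multiplying $b$ by a constant,*
$$\mathbb E e^{-sS_n/b(n)}\to e^{-s^\beta}\quad(s>0),\qquad \frac{b(yx)}{b(x)}\to y^{1/\beta}\quad(y>0)$$
*as $n,x\to\infty$. In case (b), $\mathbb P(W_1>t)$ is regularly varying with index $-\beta$ if $\beta<1$, and $\mathbb E\min(W_1,t)$ is slowly varying if $\beta=1$.*

It is classical that convergent normalised sums of a strongly mixing sequence have stable limits (Ibragimov and Linnik 1971, Chapter 18). In Theorem 6 the convergence of the sums is part of the conclusion.

### The complete model class for renewal event times

**Condition 7.** The waiting time $W_{n+1}$ is independent of $(X_j,W_j)_{j\le n}$.

The waiting times are then i.i.d., while a magnitude may depend on earlier magnitudes and on all waiting times up to its own. This includes the uncoupled model of Mathieu et al. (2023) and the coupled i.i.d. pairs of Hees and Scheffler (2018). For $\beta\in(0,1)$, write $\nu_\beta(dx)=\beta x^{-1-\beta}dx/\Gamma(1-\beta)$.

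**Theorem 8.** *Under Conditions 1 and 7, the laws of IET limits are, up to scale, exactly the laws $\mathbb P_\theta$ and the laws with Laplace transform*
$$\mathbb Ee^{-sT}=1-\theta+\theta\,\frac{G(s)}{s^\beta+G(s)},\qquad G(s)=\theta-\int_0^\infty(1-e^{-sx})\,h(x)\,\nu_\beta(dx). \tag{1}$$
*Here $\beta\in(0,1)$, $\theta\in(0,1]$, and $h:(0,\infty)\to[0,1]$ is non-decreasing with $\int h\,d\nu_\beta\le\theta$.*

*Each of these laws is attained by an $m$-dependent sequence, for some $m$. The law determines $\beta$, $\theta$ and, almost everywhere, $h$. Whenever an IET limit exists, the magnitudes have extremal index $\theta=\mathbb P(T>0)$.*

**Remark 9.** One can read $h(x)$ as the probability that a waiting time of scaled length $x$ is followed immediately by a cluster of exceedances. The FCPP is the case $h=0$. Thus Corral's expectation is correct for limits with finite mean, apart from the atom at zero. For infinite mean, the Mittag-Leffler shape is one member of an infinite-dimensional family. Since time reversal does not change the law of $T(u)$, Theorem 8 also covers his model, in which a waiting time depends on the preceding magnitude.

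## 3 Estimation of the tail parameter

If $h\ne0$, a Mittag-Leffler fit is misspecified. Nevertheless, $\beta$ still governs extrapolation, and it can be estimated without modelling the coupling. Let $t_1,t_2,\dots$ be the complete IETs above a threshold $u_n$ among the first $n$ events. For a tuning sequence $m_n$, define
$$H_n(\lambda)=\sum_j(1-e^{-\lambda t_j}),\qquad H_n(\hat\lambda)=m_n,\qquad \hat\beta=\log_2\frac{H_n(2\hat\lambda)}{m_n}.$$

**Theorem 10.** *Assume Condition 1, i.i.d. waiting times, and the existence of an IET limit. Let $u_n$ and $m_n$ be deterministic, with $m_n\to\infty$ and $m_n=o(np(u_n))$. Then $\hat\lambda$ exists with probability tending to one, and $\hat\beta$ converges in probability to the index $\beta$ of Theorem 6.*

## 4 Other clustering models

Weibull, gamma and log-normal laws have finite means, with or without an atom at zero. So do the return times of stationary Hawkes and log-Gaussian Cox processes. By Theorem 3, none of these is an IET limit under Condition 1, unless it reduces to a CPP law. A good Weibull fit with shape different from one therefore either describes a finite threshold only or points to a failure of Condition 1.

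For winter cyclones, Mathieu et al. (2023) estimate $\beta=0.77$ at one location. Suppose this is the tail index of the limit and the assumptions of Theorem 6(b) hold. Then a tenfold reduction of $p(u)$ multiplies the time scale by about $10^{1/0.77}\approx20$, whatever the coupling. If the events are the six-hourly observations themselves, however, then $W_n$ is constant and Theorem 5 gives $\beta=1$. Under Conditions 1 and 4, a limiting value $\beta<1$ requires a sparser event process with heavy-tailed waiting times.

The assumptions of Theorems 3 and 5 cannot simply be omitted.

**Proposition 11.**

*(a) Without Condition 1(a), every scale mixture of exponential laws is an IET limit. This includes the Weibull laws with shape below one.*

*(b) Theorem 3 fails if Condition 1(b) is replaced by the existence of a positive extremal index.*

*(c) For every $\beta\in(0,1)$ there is a sequence satisfying Condition 1 whose IET limit has scale $b(x)=x^{1/\beta}$ and a tail decaying more slowly than every power.*

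## 5 Conclusion

Under strong mixing and uniformly integrable exceedance counts, an IET limit is either the compound Poisson law or is heavy-tailed with infinite mean. If long waiting times also form clusters of bounded mean size, the link between tail index and extrapolation exponent known from the FCPP always holds. The Mittag-Leffler shape, in contrast, can be changed by coupling.

Our list of limit laws is complete only under Condition 7. We have not decided whether the conclusion of Theorem 6 follows from the assumptions of Theorem 5, and we give no rates of convergence.

## Supplementary Material

### S.1 Notation and tools

Replacing $X_n$ by $1/p(X_n)$, we assume $p(u)=1/u$ for $u\ge1$, except in explicit constructions. We write $S_x=S_{\lfloor x\rfloor}$ and
$$\Lambda(s)=1-\mathbb Ee^{-sT},\qquad \chi(\lambda)=1-\mathbb Ee^{-\lambda W_1}.$$
Let $T^i(u)$ be the time from event $i$ to the next exceedance of $u$. Then $\mathbb E[g(T^i(u));X_i>u]=\mathbb Eg(T(u))/u$. We use four standard facts.

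**(F1)** Let $Y_1,\dots,Y_m$ take values in $[0,1]$ and depend on successive index intervals at distance at least $l$. Then $|\mathbb E\prod Y_i-\prod\mathbb EY_i|\le m\,\alpha(l)$.

**(F2)** Let $f>0$ be monotone and $c_y\to\infty$. Suppose $yf(s/c_y)$ has a finite positive limit for each $s>0$ as $y\to\infty$ in $\mathbb N$. Then the limit has the form $as^\beta$, and $f$ is regularly varying at zero with index $\beta$ (Feller 1971, Section VIII.8, Lemma 3).

**(F3)** Let $Z\ge0$ and $1-\mathbb Ee^{-sZ}\sim s^\beta L(1/s)$ as $s\to0$, with $L$ slowly varying. If $\beta<1$, then $\mathbb P(Z>t)\sim t^{-\beta}L(t)/\Gamma(1-\beta)$. If $\beta=1$, then $\mathbb E\min(Z,t)\sim L(t)$ (Bingham et al. 1987, Corollary 8.1.7).

**(F4)** Let $D_j\ge0$, $k_j\to\infty$ and $k_j\mathbb E(1-e^{-sD_j})\to\psi(s)$ for all $s>0$, with $\psi(0+)=0$. Then $\psi(s)=ds+\int(1-e^{-sx})\nu(dx)$ for a drift $d\ge0$ and a Lévy measure $\nu$ on $(0,\infty)$. Moreover, $k_j\mathbb P(D_j\in\cdot)\to\nu$ vaguely on $(0,\infty]$ (Kallenberg 2002, Chapter 15).

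### S.2 Raising the threshold

Raising the threshold merges IETs. The first two lemmas use only this fact and stationarity.

**Lemma S1.** *If $g\ge0$ is measurable and subadditive on $[0,\infty)$, then $\mathbb Eg(T(u))/u$ is non-increasing in $u$. In particular, it is at most $\mathbb Eg(W_1)$.*

*Proof.* Let $u<v$. By subadditivity,
$$\mathbb E[g(T^0(v));X_0>v]\le\sum_{i\ge0}\mathbb E[g(T^i(u));\,X_0>v,\ \tau(v)>i,\ X_i>u].$$
Shift the $i$-th term by $-i$. The events that $-i$ is the last non-positive index with an exceedance of $v$ are disjoint. Hence the sum is at most $\mathbb E[g(T^0(u));X_0>u]$. Finally, $T(1)=W_1$. ∎

**Lemma S2.** *Let $T$ be an IET limit with scale $b$. Suppose $b(u)/b(u/y)\to c$ along some sequence $u\to\infty$, where $1<y<c<\infty$. Then $\liminf_{t\to\infty}t^\gamma\mathbb P(T>t)>0$ for $\gamma=\log y/\log c$.*

*Proof.* Apply Lemma S1 to $g(\cdot/b(u/y))$ at the thresholds $u/y$ and $u$. For bounded, continuous, subadditive $g\ge0$ this gives
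$$\mathbb Eg(cT)\le y\,\mathbb Eg(T). \tag{2}$$
Let $g_t(x)=\min(x,t)^\gamma$ and $\kappa=2-2^\gamma\in(0,1)$. For $x\le z$, concavity gives $g_t(x+z)-g_t(z)\le g_t(2x)-g_t(x)\le(2^\gamma-1)g_t(x)$. Therefore
$$\kappa\, g_t(x)\le g_t(x)+g_t(z)-g_t(x+z)\le g_t(x).$$
For $a\le t$ we have $g_a\le g_t$, so $g=g_t-\kappa g_a$ is non-negative and subadditive. Since $g_t(cx)=y\,g_{t/c}(x)$, inequality (2) yields
$$\kappa\,\mathbb E[g_a(T)-g_{a/c}(T)]\le\mathbb E[g_t(T)-g_{t/c}(T)]\le t^\gamma\,\mathbb P(T>t/c).$$
Fix $a$ with $\mathbb P(T>a/c)>0$. The left side is then a positive constant. ∎

### S.3 Limits along subsequences

We use the classical decomposition into big and small blocks, as in Hsing et al. (1988), and also record the waiting times inside each block. Assume Condition 1. Choose integers $r,l\to\infty$, depending on $u$, such that
$$k:=u/r\to\infty,\qquad k^2l/u\to0,\qquad k^3\alpha(l)\to0. \tag{3}$$
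For example, take $l=\lfloor\sqrt u\rfloor$ and let $k$ grow slowly. The same $r,l$ satisfy (3) for the thresholds $yu$, for any fixed $y>0$.

The index interval $(ir,(i+1)r-l]$ is *block* $i$, and the following $l$ indices form a *buffer*. Let $K$ be the number of exceedances in block $0$, and let $D=S_{r-l}/b(u)$ be its scaled duration. If $K\ge1$, the scaled exceedance times cut $[0,D]$ into consecutive pieces of lengths
$$A,\ C_1,\dots,C_{K-1},\ B .$$
A superscript $(i)$ denotes the same quantities for block $i$.

Put $\varepsilon(M)=\sup_u\mathbb E[N(u);N(u)>M]$, which tends to zero as $M\to\infty$. Since $(0,u]$ contains $\lfloor k\rfloor$ blocks,
$$k\,\mathbb EK\to1,\qquad \limsup k\,\mathbb E[K;K>M]\le\varepsilon(M). \tag{4}$$
Hence $\liminf k\mathbb P(K\ge1)\ge\theta_0:=\sup_{M\ge1}(1-\varepsilon(M))/M>0$.

Any $O(k)$ buffers contain an exceedance with probability $O(kl/u)\to0$. So (F1) gives
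$$\mathbb P\big(\max_{1\le i\le tu}X_i\le u\big)=\exp\{-tk\,\mathbb P(K\ge1)\}+o(1). \tag{5}$$

If $T$ is an IET limit with scale $b$, then $S_u/b(u)$ is tight as $u\to\infty$. Indeed, if $(-tu,0]$ contains an exceedance, then $S_u$ is at most the sum of the IETs starting in $(-tu,u]$. Thus
$$\limsup\mathbb E(1-e^{-sS_u/b(u)})\le e^{-\theta_0t}+(t+1)\Lambda(s),$$
and we let $s\to0$ and then $t\to\infty$.

**Lemma S3.** *Assume Condition 1, and let $S_u/b(u)$ be tight. Every sequence $u\to\infty$ has a subsequence along which the following hold.*

*(i) There is $\psi$ as in (F4) with $\mathbb Ee^{-sS_{tu}/b(u)}\to e^{-t\psi(s)}$ for all $s,t>0$.*

*(ii) For $Z=A,B,D$, the measures $k\mathbb P(Z\in\cdot\,,K\ge1)$ converge weakly on $[0,\infty)$ to measures $\mu_Z$ of a common mass $\theta\in[\theta_0,1]$. The measures $k\mathbb E\sum_{j<K}\mathbf 1\{C_j\in\cdot\}$ converge weakly to a measure $\mu_C$ of mass $1-\theta$. On $(0,\infty)$ we have $\mu_D\le\nu$.*

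*(iii) With hats denoting Laplace transforms,*
$$\mathbb Ee^{-sT(u)/b(u)}\to\hat\mu_C(s)+\frac{\hat\mu_A(s)\,\hat\mu_B(s)}{\psi(s)+\hat\mu_D(s)} . \tag{6}$$

*Proof.* Write $b=b(u)$ and fix $s$.

(i) By tightness, $\mathbb Ee^{-sS_u/b}\ge\eta>0$ for large $u$. By (3), we can place $q=\lfloor k^2\rfloor$ intervals of length $l$, at distance $l$, inside $(0,u]$. Then (F1) gives $\eta\le(\mathbb Ee^{-sS_l/b})^q+o(1)$, so $\mathbb E(1-e^{-sS_l/b})=O(k^{-2})$. Hence the total duration of $O(k)$ buffers is $o_{\mathbb P}(b)$.

The same argument with $\lfloor k\rfloor$ blocks gives $\mathbb E(1-e^{-sD})=O(1/k)$. Using (F1) once more,
$$\mathbb Ee^{-sS_{tu}/b}=\exp\{-tk\,\mathbb E(1-e^{-sD})\}+o(1).$$
Choose a subsequence along which $S_u/b$ converges in distribution, and apply (F4).

(ii) By (F4), $\limsup k\mathbb P(D>x)\to0$ as $x\to\infty$. Every piece is at most $D$. Together with (4), this makes all four families of measures tight, and we pass to a further subsequence. The masses follow from (4). The bound on $\mu_D$ follows from $\mathbb P(D\in\cdot\,,K\ge1)\le\mathbb P(D\in\cdot)$.

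(iii) Let $\Sigma=\sum_{i=1}^{\lfloor k\rfloor r}\mathbf 1\{X_i>u\}e^{-sT^i(u)/b}$, so that $\mathbb E\Sigma=\mathbb Ee^{-sT(u)/b}+o(1)$. For $t>1$, define $\Sigma_t$ as the sum over $0\le i<\lfloor k\rfloor$ of
$$\sum_{j<K^{(i)}}e^{-sC_j^{(i)}}+\sum_{0\le m\le tk}e^{-sB^{(i)}}\mathbf 1_{\{K^{(i)}\ge1\}}\Big(\prod_{j=1}^m e^{-sD^{(i+j)}}\mathbf 1_{\{K^{(i+j)}=0\}}\Big)e^{-sA^{(i+m+1)}}\mathbf 1_{\{K^{(i+m+1)}\ge1\}} .$$
Both $\Sigma$ and $\Sigma_t$ lie in $[0,N(u)]$.

Consider the event that the first $(t+2)k$ buffers contain no exceedance and last at most $\delta b$ in total, and that some block with index in $[\lfloor k\rfloor,tk]$ contains an exceedance. On this event both sums run over the same IETs, and $\Sigma_t$ only omits the buffer durations. Hence $|\Sigma-\Sigma_t|\le s\delta N(u)$ there. The complement has probability at most $e^{-\theta(t-1)}+o(1)$. By uniform integrability,
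$$\lim_{t\to\infty}\limsup\mathbb E|\Sigma-\Sigma_t|=0 .$$

By (F1), factorising all products in $\mathbb E\Sigma_t$ causes a total error $O(k^3\alpha(l))\to0$. Moreover,
$$k\big(1-\mathbb E[e^{-sD};K=0]\big)\to\psi(s)+\hat\mu_D(s)=:z>0 .$$
Summing the geometric series gives $\mathbb E\Sigma_t\to\hat\mu_C(s)+\hat\mu_A(s)\hat\mu_B(s)(1-e^{-tz})/z$. Let $t\to\infty$. ∎

For $Z=A,B,C,D$, put $\Phi_Z(s)=\int(1-e^{-sx})\mu_Z(dx)$. Define
$$\psi_0=\psi-\Phi_D\ge0,\qquad\Xi=\Phi_A+\Phi_B+\Phi_C-\Phi_D .$$
If $T$ is an IET limit with scale $b$, rearranging (6) gives
$$\Lambda=\psi+\Xi-\frac{(\psi_0+\Phi_A)(\psi_0+\Phi_B)}{\theta+\psi_0}. \tag{7}$$
The $K+1$ pieces add up to $D$. Hence $\Phi_A,\Phi_B\le\Phi_D$, and subadditivity of $1-e^{-sx}$ together with (4) gives, for all $M$,
$$0\le\Xi\le M\Phi_D+\varepsilon(M),\qquad \psi-\psi^2/\theta_0\le\Lambda\le\psi+\Xi . \tag{8}$$

Suppose $\psi(s)=ds$ is linear. Then $\nu=0$, so $\Phi_D=\Phi_A=\Phi_B=\Xi=0$, and (7) becomes
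$$\Lambda(s)=\frac{\theta ds}{\theta+ds}. \tag{9}$$
This forces $d>0$, and $T/d$ has law $\mathbb P_\theta$. Since $\Lambda$ does not depend on the subsequence, *one* subsequence with linear $\psi$ is enough for this conclusion.

### S.4 The set of limiting exponents

Assume Condition 1, and let $T$ be an IET limit with scale $b$. Let $\mathcal S$ be the set of all $\psi$ such that $\mathbb Ee^{-sS_u/b(u)}\to e^{-\psi(s)}$ along some sequence $u\to\infty$.

By tightness, $\mathcal S$ is compact under pointwise convergence, and $\sup_{\psi\in\mathcal S}\psi(s)\to0$ as $s\to0$. By (9), $0\notin\mathcal S$. Hence there are constants with
$$0<a_0\le\psi(1)\le a_1<\infty\qquad(\psi\in\mathcal S).$$

**Lemma S4.** *Let $\psi\in\mathcal S$ arise along a given sequence, and let $y>0$. Along a subsequence, $b(u)/b(u/y)\to c_y\in(0,\infty)$, and*
$$\psi(c_ys)=y\,\psi_y(s)\quad(s>0)\qquad\text{for some }\psi_y\in\mathcal S. \tag{10}$$
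*One subsequence serves for all $y\in\mathbb N$. If $y>a_1/a_0$, then $c_y\ge(a_0/a_1)y$.*

*Proof.* Pass to a subsequence along which Lemma S3 holds for the thresholds $u/y$, with exponent $\psi_y$. Then $S_u/b(u/y)$ and $S_u/b(u)$ have finite, non-zero limits with exponents $y\psi_y$ and $\psi$. So the ratio of the two scales stays in a compact subset of $(0,\infty)$, and any limit point satisfies (10). A diagonal argument handles all $y\in\mathbb N$. Finally, concavity gives $a_0y\le\psi(c_y)\le a_1\max(1,c_y)$. ∎

We will iterate bounds on $b(u)/b(u/y)$. This requires $b$ and $1/b$ to be locally bounded on some half-line $[u_0,\infty)$. For $1/b$ this follows from the tightness of $W_1/b(u)$. For $b$ it follows because $\mathbb E(1-e^{-S_u/b(u)})$ is bounded away from zero for large $u$. Iteration then gives:

**(G)** Suppose that for fixed $a,\rho$ and all large integers $y$, every limit point of $b(u)/b(u/y)$ lies in $[y^\rho/a,\,ay^\rho]$. Then $\log b(u)/\log u\to\rho$.

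### S.5 Proof of Theorem 3

The two alternatives clearly exclude each other.

*Case 1: $\liminf b(u)/b(u/y)>2y$ for some integer $y\ge2$.* Put $\gamma=\log y/\log(2y)<1$. Iteration gives $\liminf u^{-1/\gamma}b(u)>0$. By Lemma S4 the ratio has a finite limit point $c>2y$. Lemma S2 gives the tail bound with exponent $\log y/\log c<\gamma$, and hence with exponent $\gamma$. So (II) holds.

*Case 2: $\liminf b(u)/b(u/y)\le2y$ for all integers $y\ge2$.* By Lemma S4 there are $\psi^{(y)}\in\mathcal S$ and numbers $c^{(y)}\le2y$ with $\psi^{(y)}(c^{(y)})\ge a_0y$ and $c^{(y)}\to\infty$. By concavity,
$$\psi^{(y)}(s)\ge a_0s/2\qquad\text{for }s\le c^{(y)}.$$
A limit point $\psi\in\mathcal S$ of these functions satisfies this bound for all $s$. Hence its drift $d=\lim_{s\to\infty}\psi(s)/s$ is positive.

Apply Lemma S4 to this $\psi$. Since $c_y\to\infty$,
$$\frac{\psi_y(s)}{\psi_y(1)}=\frac{\psi(c_ys)}{\psi(c_y)}\to s\qquad\text{as }y\to\infty .$$
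By compactness, $\mathcal S$ contains a linear function. By (9), $T$ has law $\mathbb P_\theta$ up to scale.

The tail of $T$ is now exponential, so Lemma S2 shows that all limit points of $b(u)/b(u/y)$ are at most $y$. By Lemma S4 they are at least $(a_0/a_1)y$ for large $y$. Then (G) completes (I). ∎

### S.6 Proof of Theorem 5

*Step 1.* We show that, with $a_2=10/\vartheta$,
$$\min\{1,n\chi(\lambda)\}\le a_2\,\mathbb E(1-e^{-\lambda S_n}). \tag{11}$$
Let $Z_i=\min(1,\lambda W_i)$ and $q(z)=\mathbb P(Z_1>z)$. Then
$$n\chi(\lambda)\le\int_0^1nq(z)\,dz=I_1+I_2,$$
where $I_1$ and $I_2$ are the integrals over $\{nq<1\}$ and $\{nq\ge1\}$. Condition 4 gives $\vartheta I_1\le\mathbb E\max_{1\le i\le n}Z_i\le\mathbb E\min(1,\lambda S_n)$.

If $nq(z)\ge1$, cut from $\{1,\dots,n\}$ as many disjoint intervals of length $\lceil1/q(z)\rceil$ as possible. Their number lies between $nq(z)/4$ and $nq(z)$. Let $V(z)$ count those on which some $Z_i$ exceeds $z$, and put $V=\int_{\{nq\ge1\}}V(z)\,dz$. Then $V\le I_2$ and $V\le\lambda S_n$, while Condition 4 gives $\mathbb EV\ge\vartheta I_2/4$. By concavity of $\min(1,\cdot)$ on $[0,I_2]$,
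$$\mathbb E\min(1,\lambda S_n)\ge\mathbb E\min(1,V)\ge\tfrac{\vartheta}{4}\min(1,I_2).$$
Combining the two bounds with $\min(1,x)\le2(1-e^{-x})$ proves (11).

*Step 2.* Choose $s_0>0$ such that $a_2\psi(s_0)<1$ and $\psi(s_0)\le\theta_0/2$ for all $\psi\in\mathcal S$. By (8), $\psi\le2\Lambda$ on $(0,s_0]$. So (11) gives
$$\limsup_{u\to\infty}u\,\chi(s/b(u))\le2a_2\Lambda(s)\qquad(s\le s_0). \tag{12}$$

Take any sequence $u\to\infty$, and pass to a subsequence along which Lemma S4 defines $c_y$ for all $y\in\mathbb N$. Apply Lemma S1 to $g(x)=1-e^{-sx/b(u)}$ at the thresholds $u/y$. In the limit, $y\Lambda(s/c_y)$ is non-decreasing in $y$ for every $s$. With (12), it also satisfies
$$\Lambda(s)\le y\Lambda(s/c_y)\le2a_2\Lambda(s)\qquad(s\le s_0). \tag{13}$$
Hence $y\Lambda(s/c_y)$ has a finite positive limit for $s\le s_0$, and by concavity for all $s$. By (F2), the limit is $as^{\beta}$, and $\Lambda$ is regularly varying at zero with index $\beta$. In particular, $\beta$ does not depend on the sequence. We identify it with the moment index in Step 4. Concavity gives $\beta\le1$, and (13) with $\Lambda(0+)=0$ gives $\beta>0$.

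*Step 3.* Divide $y\Lambda(s/c_y)$ by $\Lambda(s)$ and let $s\to0$. It follows that $yc_y^{-\beta}$ is non-decreasing in $y$ and lies in $[1,2a_2]$. Let $w$ be its limit. Then $c_y\sim(y/w)^{1/\beta}$ and $y\Lambda(1/c_y)\to a$. Since $\Lambda$ is monotone,
$$\Lambda(s)\sim(a/w)s^\beta\qquad\text{as }s\to0 .$$
If $\beta<1$, (F3) gives the asserted tail. If $\beta=1$, then $\mathbb ET<\infty$, and Theorem 3 gives case (I).

The bound $yc_y^{-\beta}\in[1,2a_2]$ holds for every starting sequence. So (G) gives $\log b(u)/\log u\to1/\beta$.

*Step 4.* For large $u$, the quantity $u\chi(s_0/b(u))$ is bounded above by (12), and bounded away from zero by Lemma S1. Step 3 and the monotonicity of $\chi$ give $\chi(\lambda)=\lambda^{\beta+o(1)}$ as $\lambda\to0$. For $0<\gamma<1$, the moment $\mathbb EW_1^\gamma$ is a constant multiple of $\int_0^\infty\chi(\lambda)\lambda^{-1-\gamma}d\lambda$. Hence $\beta$ is the index defined in the theorem. ∎

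### S.7 Proof of Theorem 6

In both cases we will show that
$$\sup_{\psi,\tilde\psi\in\mathcal S}\psi(s)/\tilde\psi(s)\to1\qquad\text{as }s\to0. \tag{14}$$

Assume this, and let $\psi\in\mathcal S$. By (10), $\psi(s)=y\psi_y(s/c_y)$ with $c_y\to\infty$. So (14) implies $y\psi(s/c_y)\to\psi(s)$. By (F2), $\psi(s)=as^\beta$, and $\beta\in(0,1]$ because $\psi$ is concave with $\psi(0+)=0$. By (14) again, all elements of $\mathcal S$ coincide. We rescale $b$ so that $a=1$. Then (10) gives $c_y=y^{1/\beta}$ along every subsequence, which proves both displayed limits.

In case (b) it follows that
$$u\,\chi(s/b(u))\to s^\beta, \tag{15}$$
and (F2) and (F3) give the statement about $W_1$.

*Proof of (14) in case (b).* Put $\varphi=\mathbb Ee^{-sW_1/b(u)}$. Subadditivity, applied within each piece, gives
$$\Xi(s)\le\limsup k\big[(r-l)(1-\varphi)-(1-\varphi^{r-l})\big].$$
Since $(r-l)(1-\varphi)\le-\log\varphi^{r-l}$ and $1-\varphi^{r-l}=O(1/k)$, the right side is zero. Thus $\Xi=0$, and (8) becomes
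$$\psi-\psi^2/\theta_0\le\Lambda\le\psi\qquad(\psi\in\mathcal S). \tag{16}$$
As $\psi(s)\to0$ uniformly on $\mathcal S$, this proves (14).

*Proof of (14) in case (a).* Let $n=\lfloor u\rfloor$, and let $N_t$ count the exceedances in $(0,tn]$ for $t\in\mathbb N$. Truncate the count in each of the $t$ windows of length $n$ at $M$. The truncated sum has variance at most $3tM^2+t^2M^2\alpha(n)$. Hence
$$\limsup_{u\to\infty}\mathbb E|N_t/t-1|\le\inf_M\{M\sqrt{3/t}+2\varepsilon(M)\}\to0\qquad\text{as }t\to\infty. \tag{17}$$

Fix an integer $q\ge3$, and let $m=qj$ with $j\in\mathbb N$. Let $R_i$ be the time from event $i$ to the $m$-th subsequent exceedance. By stationarity and assumption (a),
$$\frac1j\,\mathbb E\sum_{i=1}^{jn}\mathbf 1\{X_i>u\}e^{-sR_i/b(u)}\to L_m(s),$$
where $L_m$ is the limiting Laplace transform of $(T_1(u)+\dots+T_m(u))/b(u)$.

Consider the event that $(0,(m-j)n]$ contains at most $m$ exceedances and $(jn,(m+2j)n]$ contains at least $m$. On this event, every exceedance $i\in(0,jn]$ satisfies
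$$S_{(m-j)n}-S_{jn}\le R_i\le S_{(m+2j)n}.$$
By (17), both the probability of the complement and $\mathbb E|N_j/j-1|$ vanish as $u\to\infty$ and then $j\to\infty$. Lemma S3(i) therefore gives
$$e^{-(q+2)j\psi(s)}-\eta_j\le L_m(s)\le e^{-(q-2)j\psi(s)}+\eta_j\qquad(\psi\in\mathcal S),$$
where $\eta_j\to0$ depends on neither $s$ nor $\psi$.

Use the left inequality for $\tilde\psi$ and the right one for $\psi$, with $j=\lceil1/\tilde\psi(s)\rceil$. As $s\to0$, we have $j\to\infty$ and $j\tilde\psi(s)\to1$ uniformly on $\mathcal S$. So the upper limit in (14) is at most $(q+2)/(q-2)$. Let $q\to\infty$. ∎

### S.8 Proof of Theorem 8

Consider a subsequence as in Lemma S3. The first exceedance in block $0$ is a stopping time, so Condition 7 gives
$$k\,\mathbb E[1-e^{-s(D-A)};K\ge1]\le k\,\mathbb P(K\ge1)\,\mathbb E(1-e^{-sD})\to0 .$$
Hence $\Phi_B=0$ and $\mu_A=\mu_D$. The proof of $\Xi=0$ in S.7 used only i.i.d. waiting times and tightness, so also $\Phi_C=0$. The limit in (6) is therefore
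$$1-\theta+\theta\,\frac{\hat\mu_D(s)}{\psi(s)+\hat\mu_D(s)} . \tag{18}$$

*Necessity.* By Theorem 6, we may normalise $b$ so that $\psi(s)=s^\beta$ along every subsequence. Letting $s\to\infty$ in (18) gives $\theta=\mathbb P(T>0)$ along every subsequence. By (5), this is the extremal index. If $\beta=1$, the law is $\mathbb P_\theta$ by (9).

Let $\beta<1$. On $(0,\infty)$ we have $\mu_D\le\nu_\beta$. So $\mu_D=h\,\nu_\beta$ there, with $0\le h\le1$ and $\int h\,d\nu_\beta\le\theta$. Now (18) is (1) with $G=\hat\mu_D$.

By (16), $\Lambda(s)\sim s^\beta$, so the law determines $\beta$ and the scale. Then (18) determines $\mu_D$. In particular, $\mu_D$ is the same for all subsequences and all block lengths satisfying (3).

To show that $h$ is monotone, use the same blocks for the thresholds $u$ and $yu$, where $y>1$. The measure
$$\frac ur\,\mathbb P\big(S_{r-l}/b(u)\in\cdot\,,\ \text{block }0\text{ contains an exceedance of }yu\big)$$
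converges to $y^{-1}\mu_D(y^{-1/\beta}\,\cdot)$, whose $\nu_\beta$-density on $(0,\infty)$ is $h(y^{-1/\beta}x)$. An exceedance of $yu$ is also an exceedance of $u$, so this limit is at most $\mu_D$. Hence, for each $y>1$, we have $h(y^{-1/\beta}x)\le h(x)$ for almost every $x$. The averages $\delta^{-1}\int_0^\delta h(e^zx)\,dz$ are thus non-decreasing in $x$. Letting $\delta\to0$ gives a non-decreasing version of $h$.

*Sufficiency.* Let $(\beta,\theta,h)$ be given, with $h$ right-continuous, and put $\eta=\int h\,d\nu_\beta$. Take i.i.d. triples $(W_n,Z_n,V_n)$ with independent components such that

- $\mathbb Ee^{-sW_n}=e^{-s^\beta}$;
- $Z_n\in(0,\infty]$ and $\mathbb P(Z_n\le x)=h(x)$;
- $V_n>0$ has a continuous law with $v^\beta\mathbb P(V_n>v)\to\theta-\eta$.

Put $Y_n=\max(W_n/Z_n,V_n)$. The function $v^\beta\mathbb P(W_1>v)$ is bounded and tends to $1/\Gamma(1-\beta)$, and $\mathbb EZ_1^{-\beta}=\eta\,\Gamma(1-\beta)$. Dominated convergence gives
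$$v^\beta\mathbb P(Y_1>v)\to\theta,\qquad v^\beta\mathbb P(W_1>vx,\,Y_1>v)\to\int_x^\infty h\,d\nu_\beta\quad(x>0).$$
Hence $v^\beta\mathbb E[e^{-sW_1/v};Y_1>v]\to G(s)$.

Let $m=\lfloor1/\theta\rfloor$ and $\rho=(1/\theta-m)^{1/\beta}$, and define
$$X_n=\max(Y_n,\dots,Y_{n-m+1},\rho Y_{n-m}).$$
The sequence $(X_n,W_n)$ is $m$-dependent and satisfies Conditions 1 and 7. Moreover, $p(v)\sim v^{-\beta}$. With $b(x)=x^{1/\beta}$, Lemma S3 applies with $\psi(s)=s^\beta$.

At threshold $v$, the events $\{K\ge1\}$ and $\{\max_{1\le i\le r-l}Y_i>v\}$ differ with probability $O(p(v))=o(1/k)$. Put $\lambda=s/b(1/p(v))\sim s/v$. By independence,
$$k\,\mathbb E[e^{-sD};K\ge1]=k\Big\{(\mathbb Ee^{-\lambda W_1})^{r-l}-\big(\mathbb E[e^{-\lambda W_1};Y_1\le v]\big)^{r-l}\Big\}+o(1)\to G(s).$$
So (18) equals (1) along every subsequence, which proves convergence. The same magnitudes with all waiting times replaced by one give $\mathbb P_\theta$. ∎

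### S.9 Proof of Theorem 10

Normalise $b$ as in Theorem 6, and put $v_n=n/m_n$ and $\lambda_n=1/b(v_n)$. In the standardisation of S.1, the assumption on $m_n$ says $u_n=o(v_n)$.

Fix $s>0$. By subadditivity,
$$H_n(s\lambda_n)\le U_n:=\sum_{i=1}^n(1-e^{-s\lambda_nW_i}).$$
By (15), $\mathbb EU_n/m_n\to s^\beta$. Since $\operatorname{Var}U_n\le\mathbb EU_n$, it follows that $U_n/m_n\to s^\beta$ in probability.

At most one IET starting among the first $n$ events is incomplete. For fixed $y$ and large $n$ we have $u_n\le v_n/y$, so Lemma S1 gives
$$\frac{\mathbb EH_n(s\lambda_n)+1}{m_n}\ge y\,\mathbb E\big(1-e^{-s\lambda_nT(v_n/y)}\big)\to y\Lambda(sy^{-1/\beta}).$$
By (16), the limit tends to $s^\beta$ as $y\to\infty$. Thus $\mathbb E|U_n-H_n(s\lambda_n)|=o(m_n)$.

Hence $H_n(s\lambda_n)/m_n\to s^\beta$ in probability. By monotonicity, the convergence is locally uniform in $s$. So $\hat\lambda$ exists with probability tending to one, $\hat\lambda/\lambda_n\to1$, and $H_n(2\hat\lambda)/m_n\to2^\beta$ in probability. ∎

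### S.10 Proof of Proposition 11

(a) Take i.i.d. continuous magnitudes, and let $W_n=V$ for all $n$, where $V>0$ is independent of them. Then $p(u)T(u)$ converges in distribution to $VE$, with $E$ standard exponential and independent of $V$. Weibull survival functions with shape below one are completely monotone, so they have this form.

For (b) and (c) we use the stationary concatenation of i.i.d. groups of events, whose sizes have finite mean and an aperiodic law. Such a sequence is a function of a stationary aperiodic Harris chain, so it is strongly mixing (Bradley 2005, Section 3). The law of $T(u)$ is the expected counting measure of the IETs starting in one group, normalised to mass one.

(b) With probability $1/2$, a group is a single event whose magnitude and waiting time are independent standard Pareto variables. Otherwise, draw $Y$ with density $cy^{-2}/\lceil e^y\rceil$ on $(2,\infty)$. The group then consists of $\lceil e^Y\rceil$ events, each with magnitude $Y$ and waiting time $Y\log Y$.

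For $u>2$, the two kinds contribute exceedances in the ratio $1:c$. A group contains an exceedance with probability asymptotic to $1/(2u)$. Hence the extremal index is $1/(1+c)$.

After an exceedance of the second kind, the IET is $Y\log Y$ with probability tending to one, where now $Y/u$ is standard Pareto. After an exceedance of the first kind, the number of groups up to the next exceedance, divided by $2u$, is asymptotically standard exponential.

Among $2tu$ groups, those of the first kind last $(t+o_{\mathbb P}(1))\,u\log u$ in total, by the weak law for Pareto variables. With probability tending to one, those of the second kind all have $Y\le2\log u$. Their expected duration under this truncation is $O(u(\log\log u)^2)$ in total, which is negligible.

Thus $T(u)/(u\log u)$ converges to a mixture of the standard exponential and standard Pareto laws. Its tail is of order $1/t$, so neither (I) nor (II) holds.

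(c) Let $Y$ satisfy $\mathbb P(Y>y)=y^{-\beta}$ for $y\ge1$. Let $J$ be independent of $Y$, with $\mathbb P(J=j)$ proportional to $(j\log j)^{-2}$ for $j\ge2$. A group consists of $J$ events, each with magnitude $Y$ and waiting time $YJ^{1/\beta-1}$. Then $p(u)=u^{-\beta}$.

The group covering index one contributes a term with vanishing mean to $N(u)$. The rest of $N(u)$ is at most a sum of $\lfloor1/p(u)\rfloor$ independent copies of $J\mathbf 1\{Y>u\}$. Truncating $J$ at $M$ leaves a sum with bounded second moment and a remainder with mean at most $\mathbb E[J;J>M]$. So Condition 1 holds.

A group lasts $YJ^{1/\beta}$, and this duration has tail asymptotic to $t^{-\beta}\mathbb EJ$. By summing a geometric series, the IET between two exceeding groups, divided by $u$, has limiting Laplace transform
$$\frac{\mathbb E\exp(-sYJ^{1/\beta-1})}{\mathbb E\exp(-sYJ^{1/\beta})+\Gamma(1-\beta)\,s^\beta\,\mathbb EJ}.$$
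The law of the IETs within groups, divided by $u$, does not depend on $u$. Hence $T(u)/u$ converges to some $T$, and
$$\mathbb P(T>t)\ge\frac{\mathbb E[J-1;\,J^{1/\beta-1}>t]}{\mathbb EJ}.$$
The right side is of order $1/\log t$. ∎
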